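\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dimA}{\widehat{\tau}^{a}_n}
\newcommand{\pw}{p^{\mathrm{worst}}}
\newcommand{\ol}{\overline}

\title{A Short Proof of the Validity of Randomization Inference for the Always-Reporter Average Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the main theorem of Chang and Yu \cite{CY}: in experiments with monotone attrition, their worst-case randomization test controls size in finite samples under the sharp null, and uniformly in large samples under the weak null. We write the sampling and randomization distributions of the test statistic as mixtures with identical weights and compare their tails term by term. The argument needs no Berry--Esseen bound and no analysis of critical values, and the only central limit theorem it takes for granted is Lyapunov's. It also removes three hypotheses: the restriction to levels $\alpha\le 0.25$, the bound on the correlation between potential outcomes, and the lower bound on the share of always-reporters, whose number need only tend to infinity.
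\end{abstract}

\section{Introduction}

When treatment affects who reports an outcome, the respondents in the two arms of an experiment need not be comparable. Under the monotonicity assumption of \cite{Lee}, a natural target is the average effect on always-reporters (AR-ATE), the units who would respond in either arm. The data do not reveal which treated respondents belong to this group. Chang and Yu \cite{CY} therefore maximize a randomization p-value over the possible sets of always-reporters. Their main result, Theorem 4.2 of \cite{CY}, says that this test is valid in finite samples if treatment affects no always-reporter, and uniformly asymptotically valid if the AR-ATE is zero.

The second assertion is the hard one. At the true set of always-reporters, the statistics take the form $W+g(K)$, where $W$ is a squared studentized difference in means and $K$ counts the treated always-reporters. When almost every unit is an always-reporter, $K$ need not be approximately normal. The proof in \cite{CY} conditions on $K$, applies the Berry--Esseen bound of \cite{SD}, and derives tail inequalities for the variance estimator. It then shows that the randomization critical value approaches a quantile of $Z^2+g(K)$, with $Z$ an independent standard normal. This takes upper and lower bounds on the quantile, continuity estimates for the distribution, a lower bound on its density, and control of the largest observed outcome.

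We avoid these estimates. The count $K$ has \emph{exactly} the same law in the experiment as in a re-randomization. The true tail function $F$ of the statistic and its randomization counterpart $F^*$ are therefore mixtures over $k$ with the same weights, and $g(k)$ shifts the $k$th components of both by the same amount. A one-sided comparison of the tails of $W$ that holds at every threshold survives both shifting and mixing. It gives $F\le F^*+o(1)$ with high probability, whatever $g$ is. At the observed statistic, $F^*$ is the randomization p-value and $F$ is an exactly valid p-value, so the theorem follows. The comparison of tails comes from one limit calculation, used once for the potential outcomes and once for the observed outcomes.

Section~\ref{sec:lit} reviews earlier work. Sections~\ref{sec:setup} and~\ref{sec:procedure} recall the model and the test, Section~\ref{sec:guarantees} states the theorem, and Appendix~\ref{sec:proofs} gives the complete proof.

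\subsection{Related Literature}\label{sec:lit}

The model and the test are those of \cite{CY}, which contains the only earlier proof of the theorem that we know. We keep two of its steps: the reduction to the true set of always-reporters, which follows \cite{BB}, and conditioning on $K$.

Studentization as a route to validity under weak nulls is developed in \cite{Janssen,CR} for independent samples and in \cite{DD,WD} for finite populations. A uniform guarantee under noncompliance is proved in \cite{ACL}. Our Lemma~\ref{lem:W} is a two-arm, subsequential form of the limit calculation in \cite[Theorem 1]{WD}, and rests on Neyman's variance identity \cite{Neyman}. Lemma~\ref{lem:clt} is a case of the sampling central limit theorem of \cite{ER,Hajek}, and its proof is H\'ajek's coupling. We prove both lemmas in full.

The principle that a one-sided uniform bound between distribution functions can replace convergence of quantiles is taken from Romano and Shaikh \cite[Lemma A.1 and Theorem 2.4]{RS}, who also obtain uniformity by arguing along sequences. For randomization tests, stochastic dominance is used as a criterion of validity in \cite[Proposition 4]{WD} and, for finite-sample results with binary outcomes, in \cite[Proposition A.1]{SDT}. Our contribution is to make this comparison at each fixed value of $K$, after which no property of the distribution of $g(K)$ is needed.

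\section{Setup, Dataset and Statistical Framework}\label{sec:setup}

\subsection{Notation and Identification Assumptions}

Each unit $i\in[n]=\{1,\dots,n\}$ has fixed potential outcomes $y_i(1),y_i(0)\in\mathbb R$ and fixed reporting indicators $r_i(1),r_i(0)\in\{0,1\}$.

\begin{assumption}[Monotonicity]\label{a:mono}
Every unit satisfies $r_i(0)\le r_i(1)$.
\end{assumption}

The always-reporters form the set $\A=\{i:r_i(0)=r_i(1)=1\}$. We write $A^0\in\{0,1\}^n$ for its indicator vector and $m$ for its size, called $n_A$ in \cite{CY}. For a vector $x$ and a nonempty set $I$ of indices, put
\[
\ol x_I=\frac1{|I|}\sum_{i\in I}x_i,\qquad S_I^2(x)=\frac1{|I|}\sum_{i\in I}(x_i-\ol x_I)^2.
\]
The subscript is dropped when $I$ contains all indices of $x$.

\subsection{Experimental Design and Data Generating Process}

Let $n=n_1+n_0$ with $n_1,n_0\ge1$. The assignment $D$ is uniform over the vectors in $\{0,1\}^n$ with $n_1$ ones. We observe $D$, the indicators $R_i=r_i(D_i)$, and the outcomes $Y_i=y_i(D_i)$ of the units with $R_i=1$. The parameter $\theta$ collects the potential outcomes, the reporting indicators and $n_1$. We write $D^*$ for an independent copy of $D$, and $\Prob^*$ for probability over $D^*$ with the data held fixed.

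\subsection{Problem Statement}

The sharp and weak null hypotheses are
\[
\mathrm H_0^s:\ y_i(1)=y_i(0)\text{ for all }i\in\A,\qquad
\mathrm H_0^w:\ \sum_{i\in\A}y_i(1)=\sum_{i\in\A}y_i(0).
\]
The task is to bound, under each of them, the rejection probability of the following test.

\section{Statistical Procedure}\label{sec:procedure}

\subsection{Reporting Tables and Pretesting}

A reporting table $A\in\{0,1\}^n$ is a candidate for $A^0$. It is \emph{compatible} with the data if $(1-D_i)R_i\le A_i\le R_i$ for all $i$. Its imbalance under an assignment $d$ is
\[
\dimA(d,A)=\frac1{n_1}\sum_{i=1}^n d_iA_i-\frac1{n_0}\sum_{i=1}^n(1-d_i)A_i .
\]
The pretest at level $\beta$ \cite[Algorithm 2]{CY} retains the set $\mathbb A_\beta$ of compatible tables for which
\[
q(A):=\Prob^*\big(\dimA(D^*,A)\le\dimA(D,A)\big)\ge\beta .
\]

\subsection{Test Statistics}

Given $d$ and a compatible $A$, let $G_j=\{i:A_i=1,\ d_i=j\}$ for $j\in\{0,1\}$. The studentized H\'ajek statistic is
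\[
\T^0_n(Y,d,A)=\frac{|\ol Y_{G_1}-\ol Y_{G_0}|}{\sqrt{S^2_{G_1}(Y)/|G_1|+S^2_{G_0}(Y)/|G_0|}} .
\]
With $\mathrm V_n(A)=n^2\,\ol A(1-\ol A)/\{n_1n_0(n-1)\}$, the two chi-square statistics are
\[
\T^1_n=(\T^0_n)^2+\frac{(\dimA)^2}{\mathrm V_n(A)},\qquad
\T^2_n=(\T^0_n)^2+\frac{(\min\{\dimA,0\})^2}{\mathrm V_n(A)} .
\]
We set $0/0=0$ and $x/0=\infty$ for $x>0$. The added terms are finite, since $\mathrm V_n(A)=0$ forces $\dimA=0$. If $G_1$ or $G_0$ is empty, $\T_n^0$ may be any fixed $[0,\infty]$-valued function of $(d_i,Y_i)_{i:A_i=1}$. Algorithm~\ref{alg} restates the test of \cite[Algorithm 1]{CY}.

\begin{algorithm}[ht]
\caption{The worst-case randomization test of Chang and Yu}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: data $(Y,D,R)$, a statistic $\T$, and levels $0\le\beta<\alpha<1$.
\State \textbf{Step 1}: For each $A\in\mathbb A_\beta$, find $p(A)=\Prob^*\big(\T(Y,D^*,A)\ge\T(Y,D,A)\big)$.
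\State \textbf{Step 2}: Set $\pw_\beta=\beta+\max_{A\in\mathbb A_\beta}p(A)$, where an empty maximum is $0$.
\State \textbf{Step 3}: Reject if $\pw_\beta\le\alpha$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The event $\pw_\beta\le\alpha$ says that every retained table has $p(A)\le\alpha-\beta$, which is the rejection rule of \cite{CY}. For $\beta=0$ no table is discarded, and $\pw_0$ is the quantity $\pw$ in their equation (7). The theorem below covers both.
\end{remark}

\section{Statistical Guarantees}\label{sec:guarantees}

Let $\Theta_n^s$ be the set of parameters satisfying Assumption~\ref{a:mono} and $\mathrm H^s_0$. The weak null calls for two more conditions, with constants $B>0$ and $r\in(0,1/2]$.

\begin{assumption}[Moments]\label{a:mom}
We have $m\ge2$. For $j\in\{0,1\}$, the quantities $\mu_j=m^{-1}\sum_{i\in\A}y_i(j)$ and $\sigma_j^2=(m-1)^{-1}\sum_{i\in\A}(y_i(j)-\mu_j)^2$ satisfy
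\[
\sigma_j>0,\qquad \frac1m\sum_{i\in\A}(y_i(j)-\mu_j)^4\le B^4\sigma_j^4 .
\]
\end{assumption}

\begin{assumption}[Treated Share]\label{a:cr}
The design satisfies $r\le n_1/n\le1-r$.
\end{assumption}

Let $\Theta_n^w(r,B)$ be the set of parameters satisfying Assumptions~\ref{a:mono}--\ref{a:cr} and $\mathrm H_0^w$. The space $\Theta_n^w(\delta,s,r,B)$ of \cite{CY}, with $\delta<1$ and $s\in(0,1]$, is the subset on which $m\ge sn$ and the correlation of $y(1)$ and $y(0)$ over $\A$ is at least $-\delta$.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with $\T_n^0$, $\T_n^1$ or $\T_n^2$, and with $0\le\beta<\alpha<1$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$,
\begin{equation}\label{eq:sharp}
\sup_{\theta\in\Theta_n^s}\Prob_\theta\big(\pw_\beta\le\alpha\big)\le\alpha .
\end{equation}
\item There is a sequence $\rho_m\to0$, depending only on $r$ and $B$, such that $\Prob_\theta(\pw_\beta\le\alpha)\le\alpha+\rho_m$ for every $n$ and every $\theta\in\Theta_n^w(r,B)$ with $m$ always-reporters. In particular, for all $\delta<1$ and $s\in(0,1]$,
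\begin{equation}\label{eq:weak}
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_n^w(\delta,s,r,B)}\Prob_\theta\big(\pw_\beta\le\alpha\big)\le\alpha .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 4.2 of \cite{CY} consists of \eqref{eq:sharp} and \eqref{eq:weak} for $\alpha\le0.25$. There, the restriction on $\alpha$ serves the density bound near the critical value, and $\delta$ serves the Berry--Esseen bound. Both restrictions disappear with those steps. Our proof also applies unchanged to $(\T_n^0)^2$ plus any real function of $n$, $n_1$, $|G_1|$ and $|G_0|$. Like the original theorem, Theorem~\ref{thm:main} asserts no rate of convergence.
\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

Section~\ref{sec:limit} compares the tails of two studentized statistics at a fixed number of treated always-reporters. Section~\ref{sec:aux} recalls why a tail probability is a valid p-value. Section~\ref{sec:main} combines the two to prove Theorem~\ref{thm:main}.

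\subsection{Notations and Standard Facts}

Relabel the units so that $\A=[m]$. Powers and products of vectors are taken coordinatewise, $\Rightarrow$ denotes convergence in distribution, and $Z\sim\N(0,1)$. In limit statements, $m\to\infty$ along some sequence and the dependence of other quantities on $m$ is suppressed.

For $u,v\in\mathbb R^m$ and $I\subseteq[m]$, let $W(u,v,I)$ be the value of $(\T_n^0)^2$ at $A^0$ when the units in $I$ are treated and show outcomes $u_i$, and those in $I^c=[m]\setminus I$ are untreated and show outcomes $v_i$. For $0<|I|<m$,
\begin{equation}\label{eq:W}
W(u,v,I)=\frac{(\ol u_I-\ol v_{I^c})^2}{S_I^2(u)/|I|+S^2_{I^c}(v)/|I^c|}.
\end{equation}
This ratio is unchanged by a common shift and rescaling of $u$ and $v$. Let $I_k$ be a uniformly random $k$-subset of $[m]$, and define
\[
H_k(t;u,v)=\Prob\big(W(u,v,I_k)\ge t\big),\qquad t\in[-\infty,\infty].
\]

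Besides Chebyshev's inequality and the Slutsky and portmanteau theorems, we use two textbook facts. First, if $I$ is a uniformly random $k$-subset of $[N]$, $N\ge2$, and $x\in\mathbb R^N$, then
\begin{equation}\label{eq:srs}
\E\sum_{i\in I}x_i=k\,\ol x,\qquad
\Var\sum_{i\in I}x_i=\frac{k(N-k)}{N-1}\,S^2(x)\le k\,\ol{x^2}.
\end{equation}
The second is Lyapunov's theorem \cite[Theorem 27.3]{Billingsley}: if the variables $X_i$ in each row of a triangular array are independent and centered, $\sum_i\E X_i^2\to\sigma^2$ and $\sum_i\E X_i^4\to0$, then $\sum_iX_i\Rightarrow\N(0,\sigma^2)$. The case $\sigma=0$ is included, by Chebyshev's inequality.

\subsection{Asymptotic Distribution of the Studentized Statistic}\label{sec:limit}

\begin{lemma}\label{lem:clt}
Let $x\in\mathbb R^m$ satisfy $\ol x=0$, $\ol{x^2}\to\sigma^2\ge0$ and $\ol{x^4}=O(1)$. If $k/m\to\pi$, then $m^{-1/2}\sum_{i\in I_k}x_i\Rightarrow\N\big(0,\pi(1-\pi)\sigma^2\big)$.
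\end{lemma}

\begin{proof}
Take independent uniform variables $U_1,\dots,U_m$ on $[0,1]$. Realize $I_k$ as the indices of the $k$ smallest, and let $J=\{i:U_i\le k/m\}$. Since $\ol x=0$, Lyapunov's theorem gives
\[
\frac1{\sqrt m}\sum_{i\in J}x_i=\frac1{\sqrt m}\sum_{i=1}^m\Big(\mathbf 1\{U_i\le k/m\}-\frac km\Big)x_i\Rightarrow\N\big(0,\pi(1-\pi)\sigma^2\big),
\]
because the fourth moments of the summands add up to at most $\ol{x^4}/m$. One of $I_k$ and $J$ contains the other, and the ranking of the $U_i$ is independent of $|J|$. Given $|J|$, their symmetric difference is therefore a uniformly random subset of size $\big||J|-k\big|$. As $|J|$ has mean $k$ and variance at most $m$, \eqref{eq:srs} yields
\[
\frac1m\,\E\Big(\sum_{i\in I_k}x_i-\sum_{i\in J}x_i\Big)^2\le\frac{\ol{x^2}}{m}\,\E\big||J|-k\big|\le\frac{\ol{x^2}}{\sqrt m}\to0 .\qedhere
\]
\end{proof}

Put $M=4B^4$. Call $k$ \emph{balanced} if $r/2\le k/m\le1-r/2$, and call a pair $(u,v)$ of vectors in $\mathbb R^m$ \emph{regular} if
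\[
\ol u=\ol v,\qquad \ol{u^4}\le M,\qquad \ol{v^4}\le M,\qquad S^2(u)+S^2(v)\ge r .
\]

\begin{lemma}\label{lem:W}
Every sequence of regular pairs $(u,v)$ and balanced $k$, with $m\to\infty$, has a subsequence along which $W(u,v,I_k)\Rightarrow\lambda Z^2$ for some $\lambda\in[0,1]$. If $u=v$ throughout, then $\lambda=1$.
\end{lemma}

\begin{proof}
Subtract the common mean, so that $\ol u=\ol v=0$. The fourth moments are now at most $16M$. Pass to a subsequence along which
\[
k/m\to\pi\in(0,1),\qquad \ol{u^2}\to a,\qquad \ol{v^2}\to b,\qquad \ol{uv}\to c .
\]
By \eqref{eq:srs}, the averages of $u$ and $u^2$ over $I_k$, and of $v$ and $v^2$ over $I_k^c$, are unbiased for the averages over $[m]$ and have variances $O(1/m)$. Hence $m$ times the denominator of \eqref{eq:W} converges in probability to
\[
V=\frac a\pi+\frac b{1-\pi}\ge a+b\ge r>0 .
\]
For the numerator, set $x=\frac mk u+\frac m{m-k}v$. Since $\sum_{i\notin I_k}v_i=-\sum_{i\in I_k}v_i$, Lemma~\ref{lem:clt} gives
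\[
\sqrt m\,\big(\ol u_{I_k}-\ol v_{I_k^c}\big)=\frac1{\sqrt m}\sum_{i\in I_k}x_i\Rightarrow\N(0,V'),
\]
where
\[
V'=\frac{1-\pi}{\pi}\,a+\frac{\pi}{1-\pi}\,b+2c=V-\lim\ol{(u-v)^2}.
\]
Thus $0\le V'\le V$, with $V'=V$ if $u=v$. Slutsky's theorem gives the claim with $\lambda=V'/V$.
\end{proof}

\begin{corollary}\label{cor:tails}
There are nonnegative numbers $\epsilon_m\to0$, depending only on $r$ and $B$, such that
\[
H_k(t;u,v)\le H_k(t;w,w)+\epsilon_m
\]
for all regular pairs $(u,v)$ and $(w,w)$, all balanced $k$, and all $t\in[-\infty,\infty]$.
\end{corollary}

\begin{proof}
Otherwise $H_k(t;u,v)-H_k(t;w,w)$ stays above a positive constant along some sequence of such choices with $m\to\infty$. By Lemma~\ref{lem:W}, used twice, we may pass to a subsequence along which $W(u,v,I_k)\Rightarrow\lambda Z^2$ with $\lambda\in[0,1]$, $W(w,w,I_k)\Rightarrow Z^2$, and $t\to t_0\in[-\infty,\infty]$. Apply the portmanteau theorem to the pairs $(W,t)$ and the closed set $\{(x,y)\in[-\infty,\infty]^2:x\ge y\}$. It gives
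\[
\limsup H_k(t;u,v)\le\Prob(\lambda Z^2\ge t_0)\le\Prob(Z^2\ge t_0)=\lim H_k(t;w,w),
\]
where the equality holds because $\Prob(Z^2=t_0)=0$. This is a contradiction.
\end{proof}

\subsection{Auxiliary Lemma}\label{sec:aux}

\begin{lemma}\label{lem:p}
Let $X$ take finitely many values in $[-\infty,\infty]$, and let $F(t)=\Prob(X\ge t)$. Then $\Prob(F(X)\le\gamma)\le\gamma$ for every $\gamma\ge0$.
\end{lemma}

\begin{proof}
If the event is nonempty, let $x$ be the least value of $X$ with $F(x)\le\gamma$. The event is then $\{X\ge x\}$, and its probability is $F(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{proof}
\emph{Step 1: reduction to the true table.} By Assumption~\ref{a:mono}, $A_i^0=r_i(0)$ and $A^0$ is always compatible. Lemma~\ref{lem:p} with $X=-\dimA(D,A^0)$ gives $\Prob(q(A^0)<\beta)\le\beta$. Outside this event $A^0\in\mathbb A_\beta$, so
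\begin{equation}\label{eq:reduce}
\Prob\big(\pw_\beta\le\alpha\big)\le\beta+\Prob\big(p(A^0)\le\alpha-\beta\big).
\end{equation}

\emph{Step 2: two mixtures with the same weights.} For $i\in[m]$, let $u_i=y_i(1)$, $v_i=y_i(0)$ and $w_i=Y_i$. Let $I=\{i\in[m]:D_i=1\}$ and $K=|I|$, and define $I^*$ and $K^*$ likewise from $D^*$. Squaring $\T_n^0$ does not change its p-value, and $\dimA(D,A^0)=K/n_1-(m-K)/n_0$. For each of the three statistics, we may therefore take the observed and re-randomized values at $A^0$ to be
\[
T=W(u,v,I)+g(K),\qquad T^*=W(w,w,I^*)+g(K^*),
\]
with $g$ nonrandom and real-valued. The law of $D$ is invariant under permutations of $[m]$, so given $K=k$ the set $I$ is a uniformly random $k$-subset. The pair $(I^*,K^*)$ has the law of $(I,K)$ and is independent of $w$. Hence
\begin{equation}\label{eq:mix}
\begin{aligned}
F(t)&:=\Prob(T\ge t)=\sum_k\Prob(K=k)\,H_k\big(t-g(k);u,v\big),\\
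F^*(t)&:=\Prob^*(T^*\ge t)=\sum_k\Prob(K=k)\,H_k\big(t-g(k);w,w\big),
\end{aligned}
\end{equation}
and $p(A^0)=F^*(T)$. Under the sharp null $u=v=w$, so $p(A^0)=F(T)$. Lemma~\ref{lem:p} and \eqref{eq:reduce} prove (i).

\emph{Step 3: regularity under the weak null.} Let $\theta\in\Theta_n^w(r,B)$. For balanced $k$, the terms of \eqref{eq:mix} are unchanged by a common shift and rescaling of $u$, $v$ and $w$. To compare these terms we may thus assume $\ol u=\ol v=0$ and $\ol{u^2}+\ol{v^2}=1$. Then $\sigma_1^2+\sigma_0^2=m/(m-1)\le2$. Each $w_i$ equals $u_i$ or $v_i$, so Assumption~\ref{a:mom} gives
\[
\ol{w^4}\le\ol{u^4}+\ol{v^4}\le B^4(\sigma_1^4+\sigma_0^4)\le M .
\]
Hence $(u,v)$ is regular, and $(w,w)$ is regular on the event $\mathcal E=\{S^2(w)\ge r/2\}$. Now apply \eqref{eq:srs}, with $N=n$ and zero coordinates outside $[m]$, to
\[
\frac Km=\frac1m\sum_{i=1}^mD_i,\qquad
\ol w=\frac1m\sum_{i=1}^mD_i(u_i-v_i),\qquad
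\ol{w^2}=\ol{v^2}+\frac1m\sum_{i=1}^mD_i(u_i^2-v_i^2).
\]
Their means are $n_1/n\in[r,1-r]$, $0$, and $(n_1\ol{u^2}+n_0\ol{v^2})/n\ge r$. Their variances are at most $1/m$, $2/m$ and $M/m$. With $C=(16M+4)/r^2$, Chebyshev's inequality gives
\[
\Prob(K\text{ is not balanced})\le\frac Cm,\qquad
\Prob(\mathcal E^c)\le\Prob\Big(\ol{w^2}<\frac{3r}4\Big)+\Prob\Big((\ol w)^2>\frac r4\Big)\le\frac Cm .
\]

\emph{Step 4: comparison.} On $\mathcal E$, apply Corollary~\ref{cor:tails} to each term of \eqref{eq:mix} with $k$ balanced. The other terms have total weight at most $C/m$, so
\[
F(t)\le F^*(t)+\epsilon_m+C/m\qquad\text{for all }t\in[-\infty,\infty].
\]
Taking $t=T$ and using Lemma~\ref{lem:p},
\begin{align*}
\Prob\big(p(A^0)\le\alpha-\beta\big)
&\le\Prob(\mathcal E^c)+\Prob\big(F(T)\le\alpha-\beta+\epsilon_m+C/m\big)\\
&\le\alpha-\beta+\epsilon_m+2C/m .
\end{align*}
By \eqref{eq:reduce}, the bound in (ii) holds with $\rho_m=\epsilon_m+2C/m$. Finally, \eqref{eq:weak} follows because $\sup_{m\ge sn}\rho_m\to0$ as $n\to\infty$.
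\end{proof}

\end{document}
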